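# A note on the asymptotic normality of a nonparametric estimate of the effective dose

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette, Neumeyer and Pilz (2005) estimate the effective dose in the binary response model by combining a local linear estimate with a kernel density estimate, and they show that the result is asymptotically normal. We give a short, self-contained proof of their theorem. It compares two indicator functions by means of Chebyshev's inequality and dominated convergence, and it needs no expansion of the density kernel and no uniform convergence of the regression estimate. As in the original theorem, the design is fixed and regular, and the dose response curve is strictly increasing and twice continuously differentiable, with positive slope at the dose of interest. The regression and density bandwidths have to satisfy $nh_r^3\to\infty$, $nh_r^5=O(1)$ and $h_d=o(h_r)$, and the number of grid points has to grow faster than $\sqrt{nh_r}$. These conditions follow from the original ones. In particular, no lower bound on $h_d$ is required.

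AMS Subject Classification: 62G05, 62G20, 62P10

Keywords and Phrases: Binary response model, effective dose level, local linear regression, monotone rearrangement, asymptotic normality

## 1 Introduction

In a quantal bioassay each of $n$ subjects receives a dose $x_j\in[0,1]$, and one records whether or not it reacts. The responses $Y_1,\dots,Y_n$ are modelled as independent random variables with

$$P(Y_j=1)=p(x_j)=1-P(Y_j=0),\qquad j=1,\dots,n, \tag{1.1}$$

where the dose response curve $p$ is strictly increasing. The effective dose $\mathrm{ED}_\alpha=p^{-1}(\alpha)$ is the dose at which the probability of a reaction equals $\alpha$.

Müller and Schmitt (1988) estimated this quantity by inverting a monotonized kernel estimate of $p$. Dette, Neumeyer and Pilz (2005) avoided the inversion by integrating a kernel density estimate computed from the values of a local linear estimate $\hat p$. Their main result is the asymptotic normality of this statistic [Theorem 2.2 in the preprint of December 2003, to which we refer throughout]. Its proof expands the density kernel to second order and bounds a quadratic remainder involving random intermediate points. The linear term is a double sum containing both kernels, and its mean, variance and fourth moments are then evaluated. Dette, Neumeyer and Pilz (2006) treat general monotone regression functions along the same lines.

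A second approach starts from the functional $q\mapsto\int_0^1 I\{q(x)\le\alpha\}dx$, which underlies the monotone rearrangement. Chernozhukov, Fernández-Val and Galichon (2010) proved its Hadamard differentiability in the supremum norm. Their limit theorems presuppose a functional central limit theorem, which is not available for kernel estimates. Linearizations suited to such estimates were given by Su, Ura and Zhang (2019, Appendix C) and Volgushev (2020, Section 3.1), while Anevski and Fougères (2019) derived limit distributions of rearranged estimates from the weak convergence of a localized process. In this approach the initial estimate has to be controlled uniformly over intervals.

In this note we show that it is enough to know $\hat p$ at one or two points at a time. The estimate of the effective dose is an integral of indicator functions, so its distance from its linearization can be bounded in expectation under the integral sign. At each point of the rescaled dose axis the two indicators involved agree with probability tending to one, and Chebyshev's inequality supplies an integrable majorant. The only central limit theorem needed is the one for $\hat p$ at the single point $\mathrm{ED}_\alpha$.

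The form of the linearization is known; it is the derivative computed by Chernozhukov, Fernández-Val and Galichon (2010). Integrating pointwise error probabilities near a crossing point is a familiar device in the estimation of level sets [see Cadre (2006) or Samworth and Wand (2010)], and integrals of differences of indicators play a similar role in Knight (1998). The calculations for the local linear estimate are standard [see Fan and Gijbels (1996)]. Our contribution is to combine these ideas into a proof that requires neither uniform bounds for the sample paths nor smoothness of the kernels.

Section 2 contains the assumptions and the results. Complete proofs, including those of all required properties of $\hat p$, are given in the appendix.

## 2 Monotone estimation of the effective dose

Consider model (1.1), where $p:[0,1]\to[0,1]$ is strictly increasing and twice continuously differentiable. The design points $0=x_0<x_1<\dots<x_n=1$ satisfy

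$$\int_0^{x_j}f(y)\,dy=\frac jn,\qquad j=1,\dots,n, \tag{2.1}$$

for a positive continuous density $f$ on $[0,1]$. For $t\in[0,1]$ the local linear estimate $\hat p(t)$ is the intercept of the least squares fit of $Y_j$ on $x_j-t$ with weights $K_r((x_j-t)/h_r)$. The estimate of Dette, Neumeyer and Pilz (2005) is

$$\hat p_I^{-1}(\alpha)=\frac1{Nh_d}\sum_{i=1}^N\int_{-\infty}^{\alpha}K_d\Big(\frac{\hat p(i/N)-u}{h_d}\Big)du. \tag{2.2}$$

Both kernels are symmetric, vanish outside $[-1,1]$ and integrate to one, and $K_d$ is nonnegative. The kernel $K_r$ is Riemann integrable, that is, bounded and almost everywhere continuous. The least squares problem is assumed to be nondegenerate, in the sense that the matrix

$$M(J)=\int_J\begin{pmatrix}1&u\\u&u^2\end{pmatrix}K_r(u)\,du \tag{2.3}$$

is invertible for $J=[-1,a]$ and all $a\in[0,1]$. This is automatic in the usual case $K_r\ge0$, where $M(J)$ is positive definite. For the bandwidths and the grid we assume that, as $n\to\infty$,

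$$nh_r^3\to\infty,\qquad nh_r^5=O(1),\qquad h_d=o(h_r),\qquad \sqrt{nh_r}=o(N). \tag{2.4}$$

Fix $\alpha\in(p(0),p(1))$, put $\theta=p^{-1}(\alpha)$ and suppose that $\lambda=p'(\theta)>0$. With $\kappa_2(K)=\frac12\int v^2K(v)dv$ define

$$b_{h_d,h_r}=\theta+\kappa_2(K_d)h_d^2(p^{-1})''(\alpha)-\kappa_2(K_r)h_r^2\frac{p''(\theta)}{\lambda}, \tag{2.5}$$

$$g^2(\alpha)=\frac{\alpha(1-\alpha)}{\lambda^2f(\theta)}\int_{-1}^1K_r^2(u)\,du. \tag{2.6}$$

We measure errors in units of $s=(nh_r)^{-1/2}$ and write

$$Z_n(t)=\frac{\hat p(t)-p(t)}{s},\qquad \beta_n=\kappa_2(K_r)p''(\theta)\frac{h_r^2}{s}.$$

In this notation (2.4) reads

$$s=o(h_r),\qquad h_r^2=O(s),\qquad h_d=o(h_r),\qquad 1/N=o(s). \tag{2.7}$$

In particular, $h_r\to 0$, $s\to0$, and $\beta_n$ is bounded. The following lemma collects the properties of the local linear estimate that we use.

**Lemma 2.1.** *Under the assumptions of this section:*

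*(a) $\sup_{t\in[0,1]}E[Z_n(t)^2]=O(1)$;*

*(b) $Z_n(\theta)-\beta_n\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\lambda^2g^2(\alpha))$;*

*(c) $Z_n(t_n)-Z_n(\theta)\to0$ in probability for every non-random sequence $t_n=\theta+o(h_r)$.*

Part (c) suggests that near $\theta$ the graph of $\hat p$ resembles the line with slope $\lambda$ through $(\theta,\hat p(\theta))$. This line reaches the level $\alpha$ at $\theta-(\hat p(\theta)-\alpha)/\lambda$. The main result states that $\hat p_I^{-1}(\alpha)$ coincides with this point to first order.

**Theorem 2.2.** *Under the assumptions of this section we have, for every $\alpha\in(p(0),p(1))$ with $p'(p^{-1}(\alpha))>0$,*

$$\sqrt{nh_r}\;E\Big|\hat p_I^{-1}(\alpha)-\theta+\frac{\hat p(\theta)-\alpha}{\lambda}\Big|\to0 \tag{2.8}$$

*and*

$$\sqrt{nh_r}\Big(\hat p_I^{-1}(\alpha)-b_{h_d,h_r}\Big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,g^2(\alpha)). \tag{2.9}$$

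**Remark 2.3.** Assertion (2.9) is the conclusion of Theorem 2.2 in Dette, Neumeyer and Pilz (2005). Their assumptions include $h_r/h_d\to\infty$, $nh_r^5=O(1)$, $n=O(N)$ and $nh_rh_d^2\to\infty$. These imply (2.4), because

$$nh_r^3=nh_rh_d^2\,(h_r/h_d)^2\to\infty,\qquad \sqrt{nh_r}/N=O\big(\sqrt{h_r/n}\big)\to0.$$

They also assume two continuous derivatives of $K_d$ and $f$, which are not needed here. Our conditions on $K_r$ spell out two conventions that are tacit in their paper, namely that kernel sums approximate integrals and that the local linear fit is well defined up to the boundary.

**Remark 2.4.** The smoothing step plays no role in the argument. If $nh_r^3\to\infty$ and $nh_r^5=O(1)$, then (2.8) and (2.9), with $h_d=0$ in (2.5), also hold for the unsmoothed estimate $\int_0^1I\{\hat p(x)\le\alpha\}dx$. It suffices to take $h_d=0$ and $\bar x=x$ in Section 3.2, from the right-hand side of (A.8) onwards.

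## 3 Appendix: proofs

We write $h=h_r$ and take $n$ sufficiently large. The letter $C$ denotes constants that do not depend on $n$ or on the variables $j,t,v,x,z$.

### 3.1 Proof of Lemma 2.1.

For $t\in[0,1]$ put $u_j=(x_j-t)/h$ and $J_t=[-t/h,(1-t)/h]$. By (2.1), each cell $(x_{j-1},x_j]$ has mass $1/n$ under $f$ and length at most $C/n$. Summing over the cells and substituting $y=t+hu$, we get for any function $\phi$

$$s^2\sum_{j=1}^n\phi(u_j)=\int_{J_t}\phi(u+\eta)\,f(t+hu)\,du,\qquad 0\le\eta\le Cs^2. \tag{A.1}$$

Here $h\eta$ is the distance from $t+hu$ to the right endpoint of its cell. If $\phi$ is Riemann integrable with compact support, bounded convergence gives

$$s^2\sum_{j=1}^n\phi(u_j)=f(t)\int_{J_t}\phi(u)\,du+o(1) \tag{A.2}$$

along every sequence $t=t_n$, and hence uniformly in $t$. In particular, at most $C/s^2$ indices satisfy $|u_j|\le1$, and

$$S(t):=s^2\sum_{j=1}^n\begin{pmatrix}1&u_j\\u_j&u_j^2\end{pmatrix}K_r(u_j)=f(t)M(J_t)+o(1).$$

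For $h\le1/2$ the set $J_t\cap[-1,1]$ is of the form $[-1,a]$ or $[-a,1]$ with $a\in[0,1]$. By symmetry of $K_r$, the matrices $M(J_t)$ therefore lie in a fixed compact set of invertible matrices, so $S(t)^{-1}$ is uniformly bounded. The normal equations give $\hat p(t)=\sum_jw_j(t)Y_j$ with

$$w_j(t)=s^2K_r(u_j)\,(1,0)\,S(t)^{-1}(1,u_j)^T,\qquad |w_j(t)|\le Cs^2I\{|u_j|\le1\}. \tag{A.3}$$

These weights satisfy $\sum_jw_j(t)=1$ and $\sum_jw_j(t)u_j=0$. Hence Taylor's formula for $p$ and independence yield

$$E[Z_n(t)]=\frac{h^2}{2s}\sum_jw_j(t)u_j^2p''(\zeta_j),\qquad \mathrm{Var}[Z_n(t)]=\frac1{s^2}\sum_jw_j(t)^2p(x_j)(1-p(x_j)), \tag{A.4}$$

where $\zeta_j$ lies between $t$ and $x_j$. By (A.3) and $h^2=O(s)$ both expressions are uniformly bounded, which proves (a).

Now let $t=t_n\to\theta$. Then $S(t_n)\to f(\theta)\,\mathrm{diag}(1,2\kappa_2(K_r))$, so that, uniformly in $j$,

$$w_j(t_n)=s^2\Big\{\frac{K_r(u_j)}{f(\theta)}+o(1)\Big\}I\{|u_j|\le1\}. \tag{A.5}$$

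Inserting this in (A.4) and using (A.2), we obtain

$$E[Z_n(t_n)]=\beta_n+o(1),\qquad \mathrm{Var}[Z_n(t_n)]\to\lambda^2g^2(\alpha)>0. \tag{A.6}$$

The variable $Z_n(\theta)-E[Z_n(\theta)]$ is a sum of independent centred terms bounded by $Cs\to0$. Lindeberg's theorem therefore gives (b).

For (c) put $\delta_n=(t_n-\theta)/h\to0$ and $u_j=(x_j-\theta)/h$. The mean of $Z_n(t_n)-Z_n(\theta)$ tends to zero by (A.6). By (A.5) its variance is at most

$$\frac1{s^2}\sum_j\{w_j(t_n)-w_j(\theta)\}^2=\frac{s^2}{f(\theta)^2}\sum_j\{K_r(u_j-\delta_n)-K_r(u_j)\}^2+o(1).$$

Write the last sum in the form (A.1). The integrand is bounded, vanishes outside $[-2,2]$ and tends to zero at every continuity point of $K_r$. Thus the variance also tends to zero. $\square$

### 3.2 Proof of Theorem 2.2.

We abbreviate $Z_n=Z_n(\theta)$. For $x\in(0,1]$ let $\bar x=\lceil Nx\rceil/N$ be the next grid point, so that $|\bar x-x|\le1/N=o(s)$. For $v\in[-1,1]$ put $y_v=p^{-1}(\alpha+h_dv)$. Since $p^{-1}$ is twice continuously differentiable near $\alpha$, $K_d$ is symmetric and $h_d^2=o(s)$, we have

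$$\int_{-1}^1K_d(v)\,y_v\,dv=\theta+O(h_d^2)=\theta+o(s). \tag{A.7}$$

The substitution $v=(\hat p(i/N)-u)/h_d$ in (2.2) shows that

$$\hat p_I^{-1}(\alpha)=\int_{-1}^1K_d(v)\int_0^1I\{\hat p(\bar x)\le p(y_v)\}\,dx\,dv. \tag{A.8}$$

We now set $x=y_v+sz$ and define

$$A_n(v,z)=I\{\hat p(\bar x)\le p(y_v)\}-I\{z\le0\},\qquad B_n(z)=I\{Z_n+\lambda z\le0\}-I\{z\le0\},$$

with $A_n(v,z)=0$ if $x\notin(0,1]$. The inner integral in (A.8) equals $y_v+s\int_{\mathbb R}A_n(v,z)dz$, while $\int_{\mathbb R}B_n(z)dz=-Z_n/\lambda$. Consequently (A.7) and Fubini's theorem give

$$E\Big|\frac{\hat p_I^{-1}(\alpha)-\theta}{s}+\frac{Z_n}{\lambda}\Big|\le\int_{-1}^1\int_{\mathbb R}K_d(v)\,E|A_n(v,z)-B_n(z)|\,dz\,dv+o(1). \tag{A.9}$$

The left-hand side is the expression in (2.8). We show by dominated convergence that the double integral tends to zero. As $\beta_n$ is bounded, it is enough to do this along subsequences on which $\beta_n$ converges. By Lemma 2.1(b) we may thus assume that $Z_n\overset{\mathcal D}{\Rightarrow}Z$ for a nondegenerate normal variable $Z$.

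*The majorant.* Let $U\subset(0,1)$ be a compact neighbourhood of $\theta$ on which $p'>0$. The difference quotient $(p(x)-p(y))/(x-y)$, extended by $p'$ on the diagonal, is continuous and positive on $[0,1]\times U$. Hence it is bounded below by some $c>0$. For large $n$ all $y_v$ lie in $U$.

If $A_n(v,z)\ne0$, then $p(y_v)$ lies between $\hat p(\bar x)$ and $p(x)$, and therefore

$$|\hat p(\bar x)-p(x)|\ge|p(x)-p(y_v)|\ge cs|z|.$$

If $B_n(z)\neq0$, then $|Z_n|\ge\lambda|z|$. Lemma 2.1(a) and $|\bar x-x|=o(s)$ give $E[(\hat p(\bar x)-p(x))^2]\le Cs^2$ and $E[Z_n^2]\le C$. By Chebyshev's inequality,

$$E|A_n(v,z)-B_n(z)|\le C\min(1,z^{-2}),$$

which is integrable with respect to $K_d(v)\,dz\,dv$.

*The pointwise limit.* Fix $v$ and $z$. By (2.7) we have $\bar x=\theta+o(h)$ and $(\bar x-y_v)/s\to z$, and $x\in(0,1]$ for large $n$. Lemma 2.1(c) and the mean value theorem yield

$$\frac{\hat p(\bar x)-p(y_v)}{s}=Z_n(\bar x)+\frac{p(\bar x)-p(y_v)}{s}=Z_n+\lambda z+R_n,$$

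where $R_n\to0$ in probability. So $A_n(v,z)$ and $B_n(z)$ can differ only if $|Z_n+\lambda z|\le|R_n|$. By Slutsky's lemma the probability of this event converges to $P(Z+\lambda z=0)=0$. Thus $E|A_n(v,z)-B_n(z)|\to0$, and (2.8) follows from (A.9).

Finally, (2.5) and $h_d^2=o(s)$ give $b_{h_d,h_r}=\theta-s\beta_n/\lambda+o(s)$. Together with (2.8) this yields

$$\frac{\hat p_I^{-1}(\alpha)-b_{h_d,h_r}}{s}=-\frac{Z_n-\beta_n}{\lambda}+o_p(1),$$

and (2.9) follows from Lemma 2.1(b). $\square$
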